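\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\bfa{{\bf a}}
\def\bfc{{\bf c}}
\def\bfe{{\bf e}}
\def\bfg{{\bf g}}
\def\bfu{{\bf u}}
\def\bfv{{\bf v}}
\def\bfw{{\bf w}}
\def\bfx{{\bf x}}
\def\bfy{{\bf y}}
\def\bfz{{\bf z}}
\def\bfone{{\bf 1}}
\def\bfal{{\boldsymbol \alpha}}
\def\bfbe{{\boldsymbol \beta}}
\def\veps{\varepsilon}
\def\sign{\mathop{\rm sign}\nolimits}
\def\err{\mathop{\rm err}\nolimits}
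\def\bp{\textbf{Proof.} }
\def\ep{\hfill $\Box$}

\title{Optimal Hardness of Data Reduction\\ for Sparse Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse support vector machines (SSVMs) aim to replace a large data set by a few of its samples. For data with margin $\gamma$, the perceptron does this with $O(\gamma^{-2})$ samples. An SSVM is expected to do much better whenever a much sparser classifier exists. This paper proves that no efficient method can guarantee this. Suppose that the hard-margin SVM trained on some $\gamma^{-\veps}$ samples separates the whole data set with margin $\gamma$. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm can select $\gamma^{-2+\veps}$ samples from which a classifier noticeably better than a coin toss is obtained. The exponent $2$ is optimal. The result holds for every way of turning the selected samples into a classifier, including expansions in any kernel and retraining by an algorithm of unlimited running time. Combined with a recent theorem of Hair and Sahai, our method also rules out reducing $m$ samples to $m^{1-\veps}$ when $m^{\veps}$ suffice, unless ${\rm NP}={\rm RP}$. Finally, we show that the $\ell_0$-regularized dual of the 0/1-loss SVM, whose efficient solution was left open by Zhang, Xiu and Qi, has no finite approximation ratio unless NP has quasi-polynomial algorithms. This remains true when its penalty is relaxed by the factor $\gamma^{-2+\veps}$.
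\end{abstract}

\section{Introduction}

The support vector machine (SVM, \cite{cortes}) describes its classifier by a subset of the data. Given samples $\bfx_i\in\R^n$ with labels $y_i\in\{-1,1\}$, $i=1,\dots,m$, the normal vector of its hyperplane has the form
\begin{equation}\label{representation}
\bfw=\sum_{i=1}^m\alpha_iy_i\bfx_i ,
\end{equation}
and only the support vectors, which are the samples with $\alpha_i\ne0$, have to be kept. Their number controls storage, the cost of prediction with a kernel, and generalization through sample compression \cite{littlestone,floyd}. A standard SVM can have many of them \cite{steinwart}. This has led to a variety of sparse SVMs (SSVMs), which minimize the number of support vectors explicitly. This paper determines how much reduction of the data an efficient method can guarantee. We first review what is known.

\subsection{Literature review and motivation}

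Support vectors have been reduced by greedy selection \cite{keerthi}, by nonconvex losses \cite{collobert,wang}, and by a cardinality constraint on the dual variable \cite{zhou}. Zhang, Xiu and Qi \cite{zxq} connected the last two approaches. They showed that the dual of the 0/1-loss SVM is an $\ell_0$-regularized SSVM, and that the local solutions of both problems are hard-margin SVMs trained on subsets of the data. The quality of a local solution thus depends on the choice of a subset. They left open how to solve the dual problem efficiently.

The general guarantees for this choice are classical. If the samples lie in the unit ball and are separable with margin $\gamma$, the perceptron finds a separating expansion \eqref{representation} with $O(\gamma^{-2})$ terms \cite{novikoff}. Coreset methods achieve the same order \cite{clarkson,gartner}, and Cotter, Shalev-Shwartz and Srebro \cite{cotter} extended it to nonseparable data. The order $\gamma^{-2}$ is optimal in the sense that some data sets have no sparser classifier. This leaves open the case that SSVMs are designed for, in which a far sparser classifier does exist.

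Lower bounds for that case must be computational. Finding sparse solutions of linear systems is NP-hard \cite{natarajan}, and hardness within almost polynomial factors is known for it and for related problems \cite{abss,amaldi,foster}. Polynomial factors were reached in 2026 for lattice and coding problems. The work closest to ours is that of Hair and Sahai \cite{hair}, who proved that the minimum distance of a linear code of length $M$ is NP-hard to approximate within $M^{1-\veps}$ over every field.

Two things separate these results from the SVM problem. Firstly, a statement about exact linear dependence gives no useful control of the margin, because independent vectors can be exponentially close to dependent ones. Secondly, these results restrict the form of the solution. The same holds for the hardness of nearest-neighbor condensing \cite{gkn}. A user who has selected a few samples is free to change the kernel, or to retrain a different model on them.

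\subsection{Main contributions}

The review leaves two questions. The \emph{approximation question} asks whether an efficient algorithm can improve on the perceptron when the data have a very sparse SVM. The \emph{representation question} asks whether the answer changes if the selected samples may be used in an arbitrary way. We answer both in the negative. Table~\ref{table} gives the number of samples that must be kept.

\begin{table}[h]
\caption{Data reduction in polynomial time, for every fixed $\veps\in(0,1)$}\label{table}
\centering
\begin{tabular}{ccccc}
\hline
Parameter & Exists & Attainable & Not attainable & Assumption\\ \hline
margin $\gamma$ & $\gamma^{-\veps}$ & $4\gamma^{-2}$ & $\gamma^{-2+\veps}$ & ${\rm NP}\not\subseteq{\rm RQP}$\\
dimension $n$ & $n^{\veps}$ & $n$ & $n^{1-\veps}$ & ${\rm NP}\not\subseteq{\rm RQP}$\\
sample size $m$ & $m^{\veps}$ & $m$ & $m^{1-\veps}$ & ${\rm NP}\ne{\rm RP}$\\ \hline
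\end{tabular}
\end{table}

Our findings are as follows.
\begin{itemize}
\item[(i)] We prove a quantitative gap theorem for sparse dependencies, see Theorem~\ref{thm-gap}. It is hard to tell whether $K^{o(1)}$ given vectors sum to zero, or every affine combination of $K$ of them has norm at least $K^{-1/2-o(1)}$. The exponent $1/2$ is what produces the optimal exponent in the margin. The proof does not use the PCP theorem.

\item[(ii)] We embed any family of vectors into a separable data set so that a subset of the samples is useless unless it contains an approximate dependency, see Theorem~\ref{thm-hiding}. This statement is information-theoretic, and so it applies to all reconstruction rules. Together with (i) it gives our main result, Theorem~\ref{thm-main}, which covers the first two rows of Table~\ref{table}. Together with \cite{hair} it gives the third row, see Theorem~\ref{thm-np}.

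\item[(iii)] For the dual problem of \cite{zxq}, it is hard to find any point better than $\bfal=0$. This is so even if such a point is promised to exist for a penalty that is larger by the factor $\gamma^{-2+\veps}$, see Theorem~\ref{thm-dual}.
\end{itemize}

Several ingredients are borrowed. The tables in Section~\ref{sec-gap} are those of Sherali and Adams \cite{sherali}, without nonnegativity. The hash functions are those of Guruswami, Umans and Vadhan \cite{guv}, and Lemma~\ref{lem-decoder} is a variant of the $\ell_1$ analysis of expanders in sparse recovery \cite{berinde}. Obtaining a gap from short lists of local assignments is the idea behind the combinatorial gap theorems of \cite{barto,grs}. A related idea underlies the recent reductions for lattices and codes, which to our knowledge began with work of OpenAI on the closest vector problem. Hiding a label from every small set of observations is in the spirit of Hirahara's use of secret sharing \cite{hirahara}.

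Section~\ref{sec-models} defines the models. Section~\ref{sec-gap} proves the gap theorem and Section~\ref{sec-hiding} constructs the data. Sections~\ref{sec-main} and~\ref{sec-dual} derive the implications to data reduction and to the dual problem. Section~\ref{sec-conclusion} states what remains open.

{\bf Notation:} We write $[m]:=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\bfal\|_0$ for the number of nonzero entries of $\bfal$. The symbol $\|\cdot\|_1$ denotes the $\ell_1$-norm of a vector and the induced norm of a linear map. For a finite set $X$, a vector in $\R^X$ is viewed as a signed measure. Taking its image under a map defined on $X$ does not increase $\|\cdot\|_1$. A linear map on $\R^X$ also acts on $\R^{X'\times X}$, separately for each element of $X'$, with the same $\ell_1$-norm. Maps acting on different factors commute. The class QP consists of the problems solvable in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$, and RQP is its randomized version with one-sided error.

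\section{Sparse SVMs and Data Reduction}\label{sec-models}

Throughout, a data set is a list $\{(\bfx_i,y_i)\}_{i\in[m]}$ with $\bfx_i\in\Q^n$, $\|\bfx_i\|\le1$ and $y_i\in\{-1,1\}$. A hyperplane $(\bfw,b)$ has margin $\gamma$ if $\bfw\neq0$ and $y_i(\langle\bfw,\bfx_i\rangle+b)\ge\gamma\|\bfw\|$ for all $i\in[m]$.

\subsection{The sparse dual problem and its local solutions}

The hard-margin SVM on a subset $\cI\subseteq[m]$ is
\begin{equation}\tag{$P_\cI$}\label{PI}
\min_{\bfw,b}\ \tfrac12\|\bfw\|^2\qquad\mbox{s.t.}\quad y_i(\langle\bfw,\bfx_i\rangle+b)\ge1,\quad i\in\cI .
\end{equation}
It has a unique solution if it is feasible and both labels occur in $\cI$. The dual of the 0/1-loss SVM introduced in \cite{zxq} is, for a penalty $\mu>0$,
\begin{equation}\tag{$D_{0/1}$}\label{D01}
\min_{\bfal\in\R^m}\ G(\bfal)+\mu\|\bfal\|_0\qquad\mbox{s.t.}\quad\langle\bfy,\bfal\rangle=0,\quad\bfal\ge0,
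\end{equation}
where $G(\bfal):=\frac12\|\sum_i\alpha_iy_i\bfx_i\|^2-\sum_i\alpha_i$. By \cite[Section~3]{zxq}, a solution of \eqref{PI} and its multiplier are local solutions of the 0/1-loss SVM and of \eqref{D01}, and they form what is called there a locally nice pair. The most favorable data for an SSVM are those for which a sparse pair of this kind classifies every sample.

\begin{definition}[Reducible data]
A data set is $(k,\gamma)$-reducible if there is a set $\cI$ of at most $k$ indices, containing both labels, such that the solution of \eqref{PI} has margin $\gamma$ on the whole data set.
\end{definition}

\subsection{Reconstruction rules}

A method of data reduction selects some samples and builds a classifier from them. We place no computational restriction on the second step.

\begin{definition}[Reconstruction rule]\label{def-rule}
A reconstruction rule $\cH$ assigns to every list $S$ of $j$ labeled points of $\Q^n$ a nonempty class $\cH(S)$ of functions $\Q^n\to\{-1,1\}$ of VC dimension at most $j+1$. For a data set and $\cJ\subseteq[m]$, let $S_\cJ$ be the list of samples indexed by $\cJ$, and let
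\[
\err_\cH(\cJ):=\min_{h\in\cH(S_\cJ)}\frac1m\,\big|\{i\in[m]\ |\ h(\bfx_i)\ne y_i\}\big| .
\]
\end{definition}

The minimum allows the remaining parameters to be tuned on the whole data set. The definition includes the following rules.
\begin{itemize}
\item[(a)] All expansions $\sign(\sum_{i\in\cJ}\alpha_i\mathcal K(\bfx_i,\cdot)+b)$ with real coefficients, for any fixed kernel $\mathcal K$. With the linear kernel, this covers every SSVM whose output has the form \eqref{representation}.
\item[(b)] The single classifier returned by an arbitrary training algorithm on $S_\cJ$.
\item[(c)] Any sample compression scheme \cite{littlestone,floyd} with $|\cJ|$ bits of side information.
\end{itemize}

\begin{remark}\label{rem-upper}
The attainable bounds in Table~\ref{table} hold for rule (a) with the linear kernel. Suppose that the data contain both labels and have margin $\gamma$. The vectors $(\bfx_i,1)$ have norm at most $\sqrt2$ and margin $\gamma/\sqrt2$ through the origin, so the perceptron stops with no training error after at most $4\gamma^{-2}$ updates \cite{novikoff}. Gaussian elimination rewrites its output with at most $n$ samples.
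\end{remark}

\section{Sparse Dependencies}\label{sec-gap}

This section turns a 3CNF formula into a family of vectors that has a sparse dependency if the formula is satisfiable. Otherwise no sparse affine combination of the vectors is even close to zero. We first introduce the hash functions, then define the vectors, and finally decode their sparse combinations.

Let $N=2^d$ be at least four times the number of clauses. We assume that $N$ is sufficiently large. Use one coordinate of $\F_2^N$ for each occurrence of a variable in a clause. To each clause attach the list of its satisfying assignments, written on its own coordinates. To each variable attach the list consisting of $0$ and the indicator of its occurrences. After adding lists $\{0\}$, we have lists $\cL_1,\dots,\cL_N\subseteq\F_2^N$ of size at most $7$, and
\begin{equation}\label{zero-sum}
\mbox{the formula is satisfiable}\quad\Longleftrightarrow\quad 0\in\cL_1+\dots+\cL_N .
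\end{equation}
Put $K:=4^{d^3}$ and $p:=8d^3$, and let $q$ be the power of two in $[8Np,16Np)$. Then
\begin{equation}\label{size}
(8qK)^2\le K^4=2^p .
\end{equation}

\subsection{Linear hash functions}

Let $E$ be an irreducible polynomial of degree $N$ over $\F_q$, which can be found in deterministic polynomial time \cite{shoup}. View $u\in\F_2^N$ as a polynomial of degree less than $N$ over $\F_q$. For $s\in\F_q$, define
\[
h_s(u):=\Big(\big(u^{2^i}\bmod E\big)(s)\Big)_{i=0}^{p-1}\in\F_q^p .
\]
Since squaring is additive in characteristic two, $h_s(u+u')=h_s(u)+h_s(u')$. Let $\cC:=\F_q\times\F_q^p$ and $\Gamma(u):=\{(s,h_s(u))\ |\ s\in\F_q\}\subseteq\cC$, and let $\Gamma(L)$ be the union of $\Gamma(u)$ over $u\in L$. The expansion theorem \cite[Theorem~3.3]{guv}, with its exponent parameter equal to $2$, gives
\begin{equation}\label{expansion}
|\Gamma(L)|\ge\big(q-(N-1)p\big)|L|\ge\tfrac78q|L|\qquad\mbox{whenever}\quad|L|\le2^p .
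\end{equation}
Let $\Phi$ be the linear map that sends the point mass $\bfone_u$ to the indicator vector of $\Gamma(u)$. Thus $\|\Phi\|_1=q$.

\begin{lemma}\label{lem-decoder}
Let $L\subseteq\F_2^N$ with $|L|\le2^p$, and let $R\subseteq\cC$. There are a set $L'\subseteq L$ with $|L'|\le8|R|/q$ and a linear map $\Psi:\R^\cC\to\R^L$ with $\|\Psi\|_1\le2/q$ such that the following hold.

(i) $\Psi$ vanishes on the vectors supported on $R$.

(ii) For $\nu\in\R^L$, the vector $\Psi\Phi\nu$ is the restriction of $\nu$ to $L\setminus L'$.

In particular, for $R=\emptyset$ the map $\Psi$ is a left inverse of $\Phi$ on $\R^L$.
\end{lemma}

\bp
Choose $L'\subseteq L$ to maximize $\frac34q|L'|-|\Gamma(L')\setminus R|$. The maximum is nonnegative, so \eqref{expansion} gives $\frac34q|L'|\ge\frac78q|L'|-|R|$. This is the bound on $|L'|$. By maximality, every $Z\subseteq L\setminus L'$ satisfies
\[
|\Gamma(Z)\setminus(R\cup\Gamma(L'))|\ge\tfrac34q|Z| .
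\]
Hall's theorem therefore provides pairwise disjoint sets $P_u\subseteq\Gamma(u)\setminus(R\cup\Gamma(L'))$ of size $3q/4$, one for each $u\in L\setminus L'$.

Define $\Psi':\R^\cC\to\R^{L\setminus L'}$ by $(\Psi'f)_u:=\sum_{c\in P_u}f_c$. It has $\ell_1$-norm at most $1$, and it vanishes on the vectors supported on $R\cup\Gamma(L')$. For $u\in L\setminus L'$, only $q/4$ elements of $\Gamma(u)$ lie outside $P_u$. Hence on $\R^{L\setminus L'}$ we have $\Psi'\Phi=\frac34q\,{\rm Id}+F$ with $\|F\|_1\le q/4$. This map has an inverse of $\ell_1$-norm at most $2/q$. Take $\Psi$ to be $\Psi'$ followed by this inverse.
\ep

\subsection{The linear system}

Consider the complete binary tree of height $d$ with leaves $1,\dots,N$. For a node $v$, let $U_v$ be the sum of the lists $\cL_i$ over the leaves below $v$. Introduce a variable $\xi_i$ with domain $\cL_i$ for each leaf $i$, and a variable $z_{v,s}$ with domain $\F_q^p$ for each node $v$ and each $s\in\F_q$. The number of variables is $V\le3Nq$. Impose the relations
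\begin{equation}\label{relations}
z_{i,s}=h_s(\xi_i),\qquad z_{v,s}=z_{v_0,s}+z_{v_1,s},\qquad z_{{\rm root},s}=0,
\end{equation}
where $i$ is a leaf and $v_0,v_1$ are the children of an internal node $v$.

For each set $I$ of at most $d+2$ variables, let $\Omega_I$ be the set of assignments to $I$ that satisfy every relation whose variables all lie in $I$. The set $\Omega_\emptyset$ has one element. Let $k_0\le(V+1)^{d+2}$ be the number of sets $I$. We use one real unknown $\alpha_{I,\omega}$ for each $I$ and each $\omega\in\Omega_I$, and the equations
\begin{equation}\label{system}
\sum_{\omega\in\Omega_I\ {\rm extending}\ \omega'}\alpha_{I,\omega}-\alpha_{I\setminus\{z\},\omega'}=0,\qquad z\in I,\quad\omega'\in\Omega_{I\setminus\{z\}} .
\end{equation}
Let $A$ be the matrix of \eqref{system}. Each column of $A$ has at most $V$ nonzero entries, all equal to $\pm1$.

Fix any real vector $\bfal$ and put $\Delta:=\|A\bfal\|_1$. Let $\tau$ be a tuple of at most $d+2$ variables, with repetitions allowed. Let $I$ be the set of its entries and $D_\tau$ the product of their domains. We denote by $\alpha[\tau]\in\R^{D_\tau}$ the image of $(\alpha_{I,\omega})_{\omega\in\Omega_I}$ under the map that lists the values of $\tau$. We will use two facts.
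\begin{itemize}
\item[(F1)] Every point in the support of $\alpha[\tau]$ satisfies the relations \eqref{relations} among the entries of $\tau$.
\item[(F2)] If $\tau'$ is obtained by deleting one entry of $\tau$, the corresponding marginal of $\alpha[\tau]$ is within $\ell_1$-distance $\Delta$ of $\alpha[\tau']$.
\end{itemize}
For a node $v$, define $T(\tau,v)\in\R^{D_\tau\times\cC}$ by
\[
T(\tau,v)\big(\omega,(s,t)\big):=\alpha[\tau,z_{v,s}](\omega,t).
\]

\subsection{Decoding sparse solutions}

The next lemma says that the hash values in a sparse approximate solution come from a short list of true partial sums. The entries of $\bfal$ may have either sign, so a joint table can contain terms that cancel in all its marginals. For this reason the lemma keeps track of an additional tuple $\tau$.

\begin{lemma}\label{lem-induction}
Suppose that $\|\bfal\|_0\le K$. Let $v$ be a node of height $j$, and let $\tau$ be a tuple of at most $d-j$ variables. There is $\beta\in\R^{D_\tau\times U_v}$ whose support involves at most $8K$ elements of $U_v$, such that
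\[
\|\Phi\beta-T(\tau,v)\|_1\le\Delta_j:=2q(18q)^j\Delta .
\]
\end{lemma}

\bp
We use induction on $j$. For a leaf $i$, take $\beta:=\alpha[\tau,\xi_i]$. Apply (F1) and (F2) to $\alpha[\tau,\xi_i,z_{i,s}]$. For each $s$, they show that the image of $\beta$ under $h_s$ is within $2\Delta$ of $\alpha[\tau,z_{i,s}]$. Summing over $s$ gives the claim.

Now let $v$ have children $v_0,v_1$. There are three steps.

\underline{Step 1: Joining the two children.} For each $s$, apply the induction hypothesis to the node $v_0$ and the tuple $(\tau,z_{v_1,s})$. Collect the $q$ resulting vectors into one vector $X\in\R^{D_\tau\times L_0\times\cC}$, where $L_0\subseteq U_{v_0}$ and $|L_0|\le8qK$. Exchanging the children gives $Y\in\R^{D_\tau\times\cC\times L_1}$, where $L_1\subseteq U_{v_1}$ and $|L_1|\le8qK$. Define $Z\in\R^{D_\tau\times\cC\times\cC}$ by
\[
Z\big(\omega,(s_0,t_0),(s_1,t_1)\big):=\alpha[\tau,z_{v_0,s_0},z_{v_1,s_1}](\omega,t_0,t_1).
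\]
Write $\Phi_0$ and $\Phi_1$ for $\Phi$ acting on the second and on the third factor. Then
\begin{equation}\label{XY}
\|\Phi_0X-Z\|_1\le q\Delta_{j-1},\qquad\|\Phi_1Y-Z\|_1\le q\Delta_{j-1}.
\end{equation}
Let $\Psi_1$ be the left inverse of $\Phi$ on $\R^{L_1}$ from Lemma~\ref{lem-decoder}, acting on the third factor. Put $W:=\Psi_1X\in\R^{D_\tau\times L_0\times L_1}$. Since $\Phi_0$ and $\Psi_1$ commute,
\[
\|\Phi_0W-Y\|_1=\|\Psi_1(\Phi_0X-\Phi_1Y)\|_1\le\frac2q\cdot2q\Delta_{j-1}=4\Delta_{j-1}.
\]
Applying $\Phi_1$ and using \eqref{XY} again, we obtain
\begin{equation}\label{WZ}
\|\Phi_1\Phi_0W-Z\|_1\le5q\Delta_{j-1}.
\end{equation}

\underline{Step 2: Adding the partial sums.} Let $\widetilde\beta$ be the image of $W$ under $(\omega,u_0,u_1)\mapsto(\omega,u_0+u_1)$. It is supported on $D_\tau\times L$, where $L:=L_0+L_1\subseteq U_v$, and $|L|\le2^p$ by \eqref{size}.

Let $\Sigma:\R^{\cC\times\cC}\to\R^\cC$ discard the entries with $s_0\ne s_1$ and move the mass at $((s,t_0),(s,t_1))$ to $(s,t_0+t_1)$. Then $\|\Sigma\|_1\le1$, and the additivity of $h_s$ gives $\Sigma\Phi_1\Phi_0W=\Phi\widetilde\beta$.

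The tuple $(\tau,z_{v_0,s},z_{v_1,s},z_{v,s})$ has at most $d+2$ entries. By (F1), deleting its last entry and adding the two preceding ones gives the same measure as deleting those two entries. By (F2), summed over $s$, we get $\|\Sigma Z-T(\tau,v)\|_1\le3q\Delta$. Together with \eqref{WZ}, this yields
\begin{equation}\label{before-pruning}
\|\Phi\widetilde\beta-T(\tau,v)\|_1\le5q\Delta_{j-1}+3q\Delta\le6q\Delta_{j-1}.
\end{equation}

\underline{Step 3: Shortening the list.} Since $\|\bfal\|_0\le K$, the vector $T(\tau,v)$ is supported on $D_\tau\times R$ for some $R\subseteq\cC$ with $|R|\le qK$. Apply Lemma~\ref{lem-decoder} to $L$ and $R$, and let $\beta$ be the restriction of $\widetilde\beta$ to $D_\tau\times L'$. Then $|L'|\le8K$, and
\[
\widetilde\beta-\beta=\Psi\Phi\widetilde\beta=\Psi\big(\Phi\widetilde\beta-T(\tau,v)\big).
\]
By \eqref{before-pruning}, this vector has $\ell_1$-norm at most $12\Delta_{j-1}$. Therefore
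\[
\|\Phi\beta-T(\tau,v)\|_1\le12q\Delta_{j-1}+6q\Delta_{j-1}=\Delta_j .
\]
This completes the induction.
\ep

We now state the main result of this section.

\begin{theorem}\label{thm-gap}
Given a 3CNF formula with at most $2^{d-2}$ clauses, let $K=4^{d^3}$. In deterministic time $2^{O(d^5)}$ one can compute an integer $\Lambda=2^{O(d^2)}$ and rational vectors $\bfa_1,\dots,\bfa_M$ of norm at most $1/2$, with $M\ge K$, such that the following hold.

(i) If the formula is satisfiable, then some nonempty subfamily of at most $\Lambda$ vectors sums to zero.

(ii) If the formula is unsatisfiable, then every $\bfal\in\R^M$ with $\|\bfal\|_0\le K$ satisfies
\begin{equation}\label{soundness}
\Big|\sum_{i=1}^M\alpha_i\Big|\le\Lambda\sqrt{\|\bfal\|_0}\,\Big\|\sum_{i=1}^M\alpha_i\bfa_i\Big\| .
\end{equation}
\end{theorem}

\bp
Let the $\bfa_i$ be the columns of $A/(2V)$. Their number is between $q^p\ge K$ and $k_0q^{p(d+2)}=2^{O(d^5)}$. Put
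\[
\Lambda_0:=k_0\big(4(18q)^d+d+4\big),\qquad\Lambda:=2V^2\Lambda_0 .
\]
Since $\log q$ and $\log V$ are $O(d)$, we have $\Lambda=2^{O(d^2)}$.

(i) By \eqref{zero-sum}, we can choose $\xi_i\in\cL_i$ with sum zero. Let $z_{v,s}$ be the value of $h_s$ at the sum of the $\xi_i$ below $v$. This assignment satisfies \eqref{relations}. For each $I$, select the column indexed by its restriction to $I$. These $k_0\le\Lambda$ columns sum to zero.

(ii) Let $t$ be the unknown with $I=\emptyset$. By (F1), the vector $T(\emptyset,{\rm root})$ is supported on $\Gamma(0)$. By (F2), each of its $q$ entries there is within $\Delta$ of $t$. Lemma~\ref{lem-induction} thus gives $\beta\in\R^{U_{\rm root}}$ with at most $8K$ nonzero entries and
\[
\|\Phi(\beta-t\bfone_0)\|_1\le\Delta_d+q\Delta .
\]
By \eqref{zero-sum}, we have $0\notin U_{\rm root}$. The left inverse in Lemma~\ref{lem-decoder} now gives
\[
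|t|\le\|\beta-t\bfone_0\|_1\le\frac2q(\Delta_d+q\Delta)=\big(4(18q)^d+2\big)\Delta .
\]
By (F2), each of the $k_0$ sums $\sum_\omega\alpha_{I,\omega}$ is within $(d+2)\Delta$ of $t$. Hence $|\sum_i\alpha_i|\le\Lambda_0\Delta$. Finally, $A\bfal$ has at most $V\|\bfal\|_0$ nonzero entries, so $\Delta\le\sqrt{V\|\bfal\|_0}\cdot2V\|\sum_i\alpha_i\bfa_i\|$. This proves \eqref{soundness}.
\ep

\section{Hiding the Separating Hyperplane}\label{sec-hiding}

This section addresses the representation question. We place a family of vectors close to a random hyperplane, and add many Gaussian samples labeled by that hyperplane. A dependency among the vectors reveals its normal vector. We show that no other small subset of the data is of any use.

\subsection{Construction of the data}

We are given vectors $\bfa_1,\dots,\bfa_M\in\Q^r$ of norm at most $1/2$, with $M\ge3$. We are also given rational heights $c_1,\dots,c_M\in(0,1/2]$, an integer $K\in[M]$, and rational numbers $\zeta\in(0,1/10]$ and $\rho\in(0,1/2]$. Put
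\begin{equation}\label{mn}
m:=\lceil C_1\zeta^{-7}M\ln M\rceil,\qquad n:=\lceil C_0\zeta^{-6}K\ln m\rceil,\qquad\kappa:=\zeta^2/12 .
\end{equation}
Here $C_0\ge144$ is a sufficiently large absolute constant. The constant $C_1$ is large enough in terms of $C_0$ that $m\ge n$ and $2M+K\le\zeta m$.

Choose $\bfe$ uniformly from the unit sphere of $\R^n$, and let $\Pi$ be the orthogonal projection onto $\bfe^\perp$. Let the matrix $B\in\R^{n\times r}$ and the vectors $\bfg_j\in\R^n$ have independent $N(0,1/n)$ entries. Let $t_j$ be $N(0,1/n)$ variables conditioned on $\zeta\le\sqrt n\,|t_j|\le1/\zeta$. All these choices are independent. Define
\begin{equation}\label{data}
\left\{
\begin{aligned}
\bfz_i&:=\Pi B\bfa_i+c_i\bfe, & y_i&:=1, && i\in[M],\\
\bfz_{M+i}&:=-\bfz_i, & y_{M+i}&:=-1, && i\in[M],\\
\bfz_j&:=\Pi\bfg_j+t_j\bfe, & y_j&:=\sign t_j, && 2M<j\le m .
\end{aligned}
\right.
\end{equation}
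In every case $y_i=\sign\langle\bfe,\bfz_i\rangle$. We call the samples in the last line Gaussian.

Let $\bfz^\circ$ be obtained from $\bfz$ by rounding each coordinate toward zero to a multiple of $\rho/n$. Thus $\|\bfz^\circ-\bfz\|\le\rho$ and $(-\bfz)^\circ=-\bfz^\circ$. The data set consists of the points $\bfx_i:=\bfz_i^\circ/3$ with the labels $y_i$.

\begin{remark}\label{rem-sampling}
The data set can be sampled within total variation distance $0.01$ in time polynomial in $m$ and in the length of the input. Indeed, each $\bfz_i$ has a spherically symmetric law and norm at least $\min\{c_1,\dots,c_M,\zeta/\sqrt n\}$. The density of each of its coordinates is therefore at most exponential in these sizes. Hence a computation with polynomially many bits determines all the rounded values with probability at least $0.99$.
\end{remark}

\begin{definition}[Revealing set]\label{def-revealing}
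For $\cJ\subseteq[m]$, let $\cJ_0:=\{i\in[M]\ |\ i\in\cJ\mbox{ or }M+i\in\cJ\}$. We call $\cJ$ revealing if some $\bfal\in\R^M$ supported on $\cJ_0$ satisfies
\[
|\langle\bfc,\bfal\rangle|>\kappa\Big\|\sum_{i}\alpha_i\bfa_i\Big\| .
\]
\end{definition}

This property does not depend on the random choices. It can be tested in polynomial time, because it says that the rational matrix $(\kappa^2\langle\bfa_i,\bfa_{i'}\rangle-c_ic_{i'})_{i,i'\in\cJ_0}$ is not positive semidefinite.

\subsection{Geometry of small subsets}

Let $\bfv_\cJ$ be the orthogonal projection of $\bfe$ onto the span of $\{\bfz_i\}_{i\in\cJ}$.

\begin{lemma}\label{lem-geometry}
With probability at least $0.99$, all $\bfx_i$ lie in the unit ball, and $\|\bfv_\cJ\|\le\zeta^2/4$ for every set $\cJ$ of at most $K$ indices that is not revealing.
\end{lemma}

\bp
Condition on $\bfe$, and let $\widetilde B$ be the matrix $B$ with the columns $\bfg_j$ appended. In an orthonormal basis of $\bfe^\perp$, the matrix $\Pi\widetilde B$ has $n-1$ rows and independent $N(0,1/n)$ entries.

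Fix $\cJ$ with $|\cJ|\le K$. Every $\bfz$ in the span of $\{\bfz_i\}_{i\in\cJ}$ can be written as $\sum_{i\in\cJ_0}\alpha_i\bfz_i+\sum_j\beta_j\bfz_j$, where $j$ runs over the Gaussian samples in $\cJ$. Then $\Pi\bfz$ is the image under $\Pi\widetilde B$ of the vector $(\sum_i\alpha_i\bfa_i,\bfbe)$. These vectors form a subspace of dimension at most $K$. By \cite[Theorem~II.13]{davidson}, with probability at least $1-2e^{-n/32}$ the singular values of $\Pi\widetilde B$ on this subspace are within $\sqrt{K/n}+1/4$ of $\sqrt{(n-1)/n}$. They then lie in $[1/2,2]$. There are at most $(m+1)^K$ sets $\cJ$, so by \eqref{mn} this holds for all of them with probability at least $0.99$.

On this event, taking singletons for $\cJ$ gives $\|\bfz_i\|\le5/2$, and hence $\|\bfx_i\|\le1$. Suppose that $\cJ$ is not revealing. Since $\sqrt K\,|t_j|\le\sqrt{K/n}/\zeta\le\kappa$, we have
\[
|\langle\bfe,\bfz\rangle|\le|\langle\bfc,\bfal\rangle|+\sum_j|\beta_jt_j|
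\le\kappa\Big(\Big\|\sum_i\alpha_i\bfa_i\Big\|+\|\bfbe\|\Big)\le2\sqrt2\,\kappa\|\Pi\bfz\|\le\frac{\zeta^2}4\|\bfz\| .
\]
Taking $\bfz=\bfv_\cJ$ proves the lemma.
\ep

The next lemma shows that a single classifier, of any form, correlates with few hyperplanes. For a measurable $f:\R^n\to\{-1,1\}$ and a unit vector $\bfu$, put
\[
{\rm cor}(f,\bfu):=\E\big[f(\bfg)\sign\langle\bfu,\bfg\rangle\big],\qquad\bfg\sim N(0,{\rm Id}/n).
\]

\begin{lemma}\label{lem-caps}
For every $f$ there is a set $U_f$ of at most $2/\zeta^2$ unit vectors with the following property. If ${\rm cor}(f,\bfu)\ge\zeta$, then $\langle\bfu,\bfu'\rangle\ge\zeta^2/2$ for some $\bfu'\in U_f$.
\end{lemma}

\bp
Let $\bfu_1,\dots,\bfu_l$ satisfy ${\rm cor}(f,\bfu_i)\ge\zeta$ and have pairwise inner products below $\zeta^2/2$. For $i\ne i'$,
\[
\E\big[\sign\langle\bfu_i,\bfg\rangle\sign\langle\bfu_{i'},\bfg\rangle\big]=\frac2\pi\arcsin\langle\bfu_i,\bfu_{i'}\rangle\le\frac{\zeta^2}2 .
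\]
The Cauchy--Schwarz inequality gives
\[
l^2\zeta^2\le\E\Big(\sum_i\sign\langle\bfu_i,\bfg\rangle\Big)^2\le l+\frac{l^2\zeta^2}2,
\]
so $l\le2/\zeta^2$. Take $U_f$ to be a maximal family of this kind.
\ep

\subsection{Only revealing subsets are useful}

We have the following key result.

\begin{theorem}\label{thm-hiding}
Let $\cH$ be any reconstruction rule. With probability at least $0.97$, the data lie in the unit ball and every set $\cJ$ with
\[
|\cJ|\le K\qquad\mbox{and}\qquad\err_\cH(\cJ)<\tfrac12-4\zeta
\]
is revealing.
\end{theorem}

\bp
Fix $\cJ$ with $|\cJ|\le K$. Let $\mathcal F_\cJ$ be the class of functions $\bfz\mapsto h(\bfz^\circ/3)$ on $\R^n$, where $h\in\cH(S_\cJ)$. These functions are constant on the rounding cells, and the class has VC dimension at most $K+1$. We bound the probabilities of two bad events.

\underline{Step 1: The error under the Gaussian law.} Condition on the points $\bfz_i$ and the numbers $\langle\bfe,\bfz_i\rangle$ for $i\in\cJ$. This determines $S_\cJ$, $\mathcal F_\cJ$ and $\bfv_\cJ$. The joint law of $\bfe,\bfz_1,\dots,\bfz_m$ is invariant under orthogonal transformations. Consequently, $\bfe-\bfv_\cJ$ is conditionally uniform on a centered sphere of radius at most $1$ in the orthogonal complement of $\{\bfz_i\}_{i\in\cJ}$. This complement has dimension at least $n-K\ge n/2$. The bound for spherical caps \cite[Lemma~2.2]{ball} gives, for each fixed unit vector $\bfu'$,
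\begin{equation}\label{cap}
\Pr\big(\langle\bfe-\bfv_\cJ,\bfu'\rangle\ge\zeta^2/4\big)\le e^{-n\zeta^4/64}.
\end{equation}

By Dudley's covering bound \cite{dudley}, there is a subclass $\mathcal F'\subseteq\mathcal F_\cJ$ of size $\zeta^{-O(K)}$ such that each member of $\mathcal F_\cJ$ differs from some member of $\mathcal F'$ with probability at most $\zeta$ under $N(0,{\rm Id}/n)$. We choose $\mathcal F'$ as a function of $S_\cJ$.

Let the first bad event be that $\|\bfv_\cJ\|\le\zeta^2/4$ and ${\rm cor}(f,\bfe)\ge3\zeta$ for some $f\in\mathcal F_\cJ$. On this event ${\rm cor}(f',\bfe)\ge\zeta$ for some $f'\in\mathcal F'$. By Lemma~\ref{lem-caps}, the event in \eqref{cap} then occurs for some $\bfu'\in U_{f'}$. Hence the first bad event has probability at most
\begin{equation}\label{bad1}
\zeta^{-O(K)}e^{-n\zeta^4/64}.
\end{equation}

\underline{Step 2: The training error.} Now condition on $\bfe$ and on the points $\bfz_i$ with $i\in\cJ$. The Gaussian samples outside $\cJ$ are independent and identically distributed, and there are at least $(1-\zeta)m\ge m/2$ of them. Their law $P_\bfe$ is that of $(\bfg,\sign\langle\bfe,\bfg\rangle)$ conditioned on $\zeta\le\sqrt n\,|\langle\bfe,\bfg\rangle|\le1/\zeta$. This condition fails with probability at most $\sqrt{2/\pi}\,\zeta+\zeta^2\le\zeta$. Therefore
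\begin{equation}\label{population}
{\rm cor}(f,\bfe)<3\zeta\quad\Longrightarrow\quad P_\bfe\big(f(\bfz)\ne y\big)\ge\frac{1-3\zeta}2-\zeta .
\end{equation}

Let the second bad event be that, for some $f\in\mathcal F_\cJ$, the error rate on these samples differs from $P_\bfe(f(\bfz)\ne y)$ by more than $\zeta$. By the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{devroye} and Sauer's lemma, it has probability at most
\begin{equation}\label{bad2}
8(m+1)^{K+1}e^{-m\zeta^2/64}.
\end{equation}

\underline{Step 3: The union bound.} There are at most $(m+1)^K$ sets $\cJ$. We have $m\ge1/\zeta$ and $m\ge n\ge C_0\zeta^{-6}K\ln m$. For large $C_0$, the sums of \eqref{bad1} and of \eqref{bad2} over all $\cJ$ are therefore at most $0.01$ each. With probability at least $0.97$, no bad event occurs and the conclusion of Lemma~\ref{lem-geometry} holds.

In that case, let $\cJ$ have at most $K$ elements and not be revealing. Then $\|\bfv_\cJ\|\le\zeta^2/4$, so \eqref{population} applies to every $f\in\mathcal F_\cJ$. Counting only the errors on the Gaussian samples outside $\cJ$, we obtain
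\[
\err_\cH(\cJ)\ge(1-\zeta)\Big(\frac12-\frac72\zeta\Big)\ge\frac12-4\zeta .
\]
This proves the theorem.
\ep

\section{Implications to Data Reduction}\label{sec-main}

Theorem~\ref{thm-hiding} converts a useful subset of the data into a dependency that can be verified. The verification never evaluates the rule $\cH$, which is why $\cH$ need not be efficient or even computable.

\subsection{The margin and the dimension}

We now state the main result of the paper.

\begin{theorem}\label{thm-main}
Assume ${\rm NP}\not\subseteq{\rm RQP}$. Fix $\veps\in(0,1)$ and any reconstruction rule $\cH$. No randomized polynomial-time algorithm solves the following problem with probability at least $2/3$. The input is a number $\gamma$ and a data set in dimension $n$ that is $(k,\gamma)$-reducible for some $k\le\min\{\gamma^{-\veps},n^\veps\}$. The output is a set $\cJ$ with
\[
|\cJ|\le\max\{\gamma^{-2+\veps},n^{1-\veps}\}\qquad\mbox{and}\qquad\err_\cH(\cJ)\le\tfrac12-\gamma^{\veps/40}.
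\]
\end{theorem}

\bp
Suppose that such an algorithm exists. Given a sufficiently large 3CNF formula, take $d$, $K$, $\Lambda$ and $\bfa_1,\dots,\bfa_M$ from Theorem~\ref{thm-gap}. Let $\zeta$ be the power of two in $[K^{-\veps/30},2K^{-\veps/30})$, and put
\[
\delta:=\zeta^5/\sqrt K,\qquad c_1=\dots=c_M:=\delta,\qquad\rho:=\delta^3/400,\qquad\gamma:=\delta/6 .
\]
Generate the data of Section~\ref{sec-hiding}, and run the algorithm for its allotted time. Accept the formula if and only if the output is a revealing set of at most $K$ indices. This takes time $2^{O(d^5)}$.

The quantities $\Lambda$ and $\ln m$ are $2^{O(d^2)}$, whereas $1/\zeta=2^{\Omega(d^3)}$. For large $d$, we thus have
\begin{equation}\label{parameters}
12\Lambda\le1/\zeta,\qquad K\le n\le K\zeta^{-7},\qquad1/K\le\gamma\le K^{-1/2}.
\end{equation}

\underline{If the formula is unsatisfiable}, then \eqref{soundness} shows that every $\bfal$ with $\|\bfal\|_0\le K$ satisfies
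\[
|\langle\bfc,\bfal\rangle|\le\delta\Lambda\sqrt K\,\Big\|\sum_i\alpha_i\bfa_i\Big\|\le\kappa\Big\|\sum_i\alpha_i\bfa_i\Big\| .
\]
No set of at most $K$ indices is revealing, so we never accept.

\underline{If the formula is satisfiable}, we first check that the data are $(2\Lambda,\gamma)$-reducible whenever they lie in the unit ball. By \eqref{parameters}, we have $\zeta/\sqrt n\ge\delta$. Hence $y_i\langle\bfe,\bfz_i\rangle\ge\delta$ for all $i\in[m]$. Let $\cI_+$ index at most $\Lambda$ vectors $\bfa_i$ with sum zero, and let $\cI:=\cI_+\cup(M+\cI_+)$. The average of $\bfz_i$ over $\cI_+$ is exactly $\delta\bfe$.

The samples in $\cI$ are invariant under $(\bfx,y)\mapsto(-\bfx,-y)$, so the unique solution of \eqref{PI} has $b=0$. Its unit normal vector $\bfu$ maximizes $\min_{i\in\cI_+}\langle\bfu,\bfz_i^\circ\rangle$. Comparing $\bfu$ with $\bfe$, and then averaging over $\cI_+$, we get
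\[
\delta-\rho\le\min_{i\in\cI_+}\langle\bfu,\bfz_i^\circ\rangle\le\delta\langle\bfu,\bfe\rangle+\rho .
\]
Thus $\|\bfu-\bfe\|^2\le4\rho/\delta=\delta^2/100$. For every $i\in[m]$, it follows that
\[
y_i\langle\bfu,\bfx_i\rangle\ge\frac{\delta-\rho}3-\frac\delta{10}\ge\frac\delta6=\gamma .
\]
This proves reducibility.

Next, \eqref{parameters} gives $2\Lambda\le K^{\veps/2}\le\min\{\gamma^{-\veps},n^\veps\}$, so the input is valid. It also gives $\gamma^\veps\le K^{-\veps/2}\le\zeta^{15}$, and therefore
\[
\gamma^{-2+\veps}\le36K\zeta^{5}\le K,\qquad n^{1-\veps}\le K^{(1+7\veps/30)(1-\veps)}\le K,\qquad\gamma^{\veps/40}\ge K^{-\veps/40}>4\zeta .
\]
A successful run of the algorithm thus returns $\cJ$ with $|\cJ|\le K$ and $\err_\cH(\cJ)<\frac12-4\zeta$. By Theorem~\ref{thm-hiding} and Remark~\ref{rem-sampling}, we accept with probability at least $2/3-0.04>1/2$. Hence 3SAT belongs to RQP.
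\ep

\begin{remark}
(i) By Remark~\ref{rem-upper}, the exponent $2$ of $1/\gamma$ and the exponent $1$ of $n$ are optimal. With $4\gamma^{-2}$ samples one efficiently obtains zero training error. With $\gamma^{-2+\veps}$ samples one cannot guarantee an error of $49\%$, although $\gamma^{-\veps}$ samples would classify the data perfectly.

(ii) The hard data sets contain no noise, and convex programming finds a separating hyperplane for them. The whole difficulty is to find a few samples that describe it.
\end{remark}

\subsection{The sample size}

If the margin is unrestricted, the weaker assumption ${\rm NP}\ne{\rm RP}$ suffices, and the gap is almost the size of the data set. We use the theorem of Hair and Sahai \cite{hair}, which holds over every field, for the field $\Q$. It states that, for each fixed $\eta\in(0,1)$, the following problem is NP-hard. Given a nonzero linear code in $\Q^M$ and a positive integer $k$, decide whether its minimum Hamming distance is at most $k$ or greater than $kM^{1-\eta}$.

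\begin{theorem}\label{thm-np}
Assume ${\rm NP}\ne{\rm RP}$. Fix $\veps\in(0,1)$ and any reconstruction rule $\cH$. No randomized polynomial-time algorithm solves the following problem with probability at least $2/3$. The input is a data set of $m$ samples that is separated by an expansion \eqref{representation} with at most $m^\veps$ nonzero real coefficients. The output is a set $\cJ$ with $|\cJ|\le m^{1-\veps}$ and $\err_\cH(\cJ)\le\frac12-m^{-\veps/20}$.
\end{theorem}

\bp
Take $\eta:=\veps/10$. The minimum distance is at most $M$, so we may assume $k\le M^\eta$. Let $\bfa_1,\dots,\bfa_M$ be the columns of a rational parity-check matrix of the code, scaled to have norm at most $1/2$. Put $K:=\lfloor M^{1-\eta}\rfloor$, and let $\zeta$ be the power of two in $[M^{-\eta},2M^{-\eta})$.

By Cramer's rule, we can compute a rational $\sigma\in(0,1)$ of polynomial length that bounds from below the least singular value of every linearly independent set of columns. Put $\delta:=\kappa\sigma/(100M)$, and choose the heights $c_i$ independently and uniformly from $\{\delta,2\delta,\dots,100\delta\}$. The precision $\rho$ is chosen below. As before, we generate the data, run the algorithm, and accept if it returns a revealing set of at most $K$ indices.

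\underline{If the distance exceeds $kM^{1-\eta}$}, then any $K$ columns are independent. For $\|\bfal\|_0\le K$, we get
\[
|\langle\bfc,\bfal\rangle|\le\kappa\sigma\|\bfal\|\le\kappa\Big\|\sum_i\alpha_i\bfa_i\Big\| ,
\]
so we never accept.

\underline{If the distance is at most $k$}, fix a codeword $\bfal$ of minimum weight. By Cramer's rule, it can be taken to have integer entries of polynomial length. With probability at least $0.99$, we have $\langle\bfc,\bfal\rangle\ne0$. After a change of sign,
\[
\sum_i\alpha_i\bfz_i=\langle\bfc,\bfal\rangle\,\bfe,\qquad\langle\bfc,\bfal\rangle\ge\delta .
\]
The inner product of this vector with each $y_j\bfz_j$ is at least $\delta\min\{\delta,\zeta/\sqrt n\}$. When the data lie in the unit ball, rounding changes these inner products by at most $7\rho\|\bfal\|_1$. Hence a precision $\rho$ of polynomial length, fixed in advance, ensures that $\sum_i\alpha_i\bfx_i$ separates the data.

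For large $M$, we have $M\le m\le M^{1+8\eta}$. This gives $k\le m^\veps$, $m^{1-\veps}\le M^{1-2\eta}\le K$ and $m^{-\veps/20}>4\zeta$. By Theorem~\ref{thm-hiding} and Remark~\ref{rem-sampling}, we accept with probability at least $2/3-0.05>1/2$. The procedure runs in polynomial time, so ${\rm NP}={\rm RP}$.
\ep

\section{Implications to the Dual of the 0/1-Loss SVM}\label{sec-dual}

We return to problem \eqref{D01}. The point $\bfal=0$ is always feasible and has objective value $0$. An algorithm with a finite approximation ratio must therefore find a negative value whenever one exists. The next result rules this out, even with a large relaxation of the penalty.

\begin{theorem}\label{thm-dual}
Assume ${\rm NP}\not\subseteq{\rm QP}$ and fix $\veps\in(0,1)$. Given $\gamma$, $\mu$ and a data set that is separable with margin $\gamma$, no deterministic polynomial-time algorithm distinguishes the following cases.

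(i) The optimal value of \eqref{D01} is negative, even if $\mu$ is replaced by $\gamma^{-2+\veps}\mu$.

(ii) The point $\bfal=0$ is the only global solution of \eqref{D01}.
\end{theorem}

\bp
Take the vectors of Theorem~\ref{thm-gap}, and put $\gamma:=1/(\Lambda\sqrt K)$ and $\mu:=\Lambda^2$. For $i\in[M]$, use the sample $\bfx_i:=(\bfa_i,\gamma)$ with label $1$ and the sample $\bfx_{M+i}:=-\bfx_i$ with label $-1$. These samples lie in the unit ball, and the last coordinate separates them with margin $\gamma$. For a feasible $\bfal$, put $t:=\sum_{i=1}^{2M}\alpha_i$. Then
\begin{equation}\label{G}
G(\bfal)=\frac12\Big\|\sum_{i=1}^M(\alpha_i+\alpha_{M+i})\bfa_i\Big\|^2+\frac12\gamma^2t^2-t .
\end{equation}

\underline{If the formula is satisfiable}, spread the mass $t=\gamma^{-2}$ uniformly over the subfamily in Theorem~\ref{thm-gap}(i) and its negatives. This point is feasible, it has at most $2\Lambda$ nonzero entries, and $G(\bfal)=-\gamma^{-2}/2$. With the enlarged penalty, its objective value is at most $\gamma^{-2}(2\Lambda^3\gamma^\veps-1/2)$. This is negative for large $d$.

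\underline{If the formula is unsatisfiable}, let $\bfal\ne0$ be feasible and put $j:=\|\bfal\|_0$. If $j\le K$, then \eqref{soundness} and \eqref{G} give
\[
G(\bfal)\ge\frac{t^2}{2\Lambda^2j}-t\ge-\frac{\Lambda^2j}2 .
\]
If $j>K$, then \eqref{G} gives $G(\bfal)\ge-\gamma^{-2}/2=-\Lambda^2K/2>-\Lambda^2j/2$. In both cases $G(\bfal)+\mu j\ge\Lambda^2j/2>0$.

An algorithm that distinguishes (i) from (ii) would thus decide 3SAT in time $2^{O(d^5)}$.
\ep

\begin{remark}
On the same data, the primal 0/1-loss SVM with a loss weight above $\gamma^{-2}/2$ is solved by the hard-margin SVM, which is a convex problem. The local duality of \cite{zxq} therefore does not carry tractability from the primal problem to the dual problem.
\end{remark}

\section{Conclusions}\label{sec-conclusion}

SSVMs are motivated by data sets whose classifier needs only a few samples. We have shown that an efficient method cannot, in the worst case, make use of this property. The perceptron already attains the best possible exponent, and no kernel or retraining procedure changes this. A stronger guarantee for an SSVM must rest on further assumptions about the data.

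The results have limits. Theorems~\ref{thm-main} and~\ref{thm-dual} use reductions of quasi-polynomial time, and the number of samples in their instances is quasi-polynomial in $1/\gamma$. We have not proved the optimal exponent in the margin under ${\rm NP}\ne{\rm RP}$ alone. Our lower bounds concern classifiers built from selected samples. They do not apply to methods that store synthetic vectors, since in the linear case the single vector $\bfw$ is enough. Finally, they do not determine how well the 0/1 loss of noisy data can be approximated by an unrestricted classifier.

\end{document}
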